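# Optimal Model Swapping for Nonconvex Federated Learning via Cyclic Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Model swapping lets a federated model train on several clients before it is aggregated. Huang et al. (NeurIPS 2025) use it in FedMP, but their convergence theorem treats the clients as fixed between aggregations and shows no benefit from it. In this paper, the optimal round complexity of swapping is determined under their assumptions. Suppose that $K$ of $P$ clients take at least two local steps per round, and that models are aggregated once per $B$ rounds. With smoothness $L$, heterogeneity $\zeta$ and initial gap $\Delta$, reaching a small gradient norm $\varepsilon$ takes

$$\Theta\Big(\frac{L\Delta\zeta}{\varepsilon^3}\Big[\min\{s,\sqrt B\}+\frac sK\Big]\Big)\ \text{rounds},\qquad s=\min\{\zeta/\varepsilon,\sqrt P\}.$$

At high accuracy, cyclic swapping attains this rate. It improves the $\varepsilon^{-4}$ guarantee of FedMP to $\varepsilon^{-3}$, and the factor $B$ to at most $\sqrt B$. The lower bound covers adaptive client selection, swapping, step sizes and aggregation times, and arbitrary convex combinations of past models. Matching bounds are also proved for stochastic gradients.

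## 1 Introduction

In federated learning, clients train a common model while their data stay local. FedAvg [2] alternates local training with averaging, and heterogeneous data make the local models drift apart between averages. One remedy is to pass each model to another client and to aggregate only occasionally [3, 4]. Huang et al. [1] combine this swapping strategy with a local and a global solution path, and call the method FedMP.

Their Theorem 1 bounds the average squared gradient norm by a decaying term plus an error floor. Its proof merges $B$ rounds into one long round on a fixed group of clients, so the swaps play no part in it. The theorem also needs a correction (Appendix B.1). It leaves open how much swapping helps, and whether a better schedule or a softer aggregation rule could help more.

We answer both questions up to universal constants. Our contributions are the following:

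- For the random swapping of FedMP, both heterogeneity terms of the corrected bound are reduced by a factor $B$.
- A cyclic swapping strategy is proposed. It removes the first-order client sampling error, and its heterogeneity drift stops growing at $B=P$.
- A matching nonconvex lower bound is proved for every strategy built from local training, swapping and convex combinations. This is the main technical contribution.

## 2 Methodology

Section 2.1 fixes the problem, Section 2.2 defines the class of strategies, and Section 2.3 gives two members of it.

### 2.1 Problem Description and Motivation

There are $P\ge2$ clients. As in the analysis of [1], all trainable parameters form one vector $\Theta$, and

$$\mathcal L_p=\mathcal L_p^{(l)}+\gamma\mathcal L_p^{(g)},\qquad \mathcal L=\frac1P\sum_{p=1}^P\mathcal L_p,\qquad \mathcal L(\Theta^0)-\inf\mathcal L\le\Delta .$$

Here $\gamma\ge0$ balances the local and global losses. In a *visit*, a client receives a model, takes $E$ gradient steps on its own loss with one step size $\eta$, and returns the result. A *round* consists of $K\le P$ parallel visits to distinct clients. We call these $K$ slots *paths*.

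**Motivation** A model that stays at one client for $B$ rounds accumulates $B$ copies of one deviation. Under random swapping the deviations are independent, and their sum has size $\sqrt B$. Along a full tour of the clients they cancel. A good schedule should make each path tour the clients, and should also make the paths jointly cover the clients quickly.

### 2.2 Soft Consensus Strategies

**Definition 1.** *(Strategy with period $B$). All paths start at $\Theta^0$. In each of $T$ rounds, the server chooses a client and a step size in $[0,1/L]$ for every path, where $L$ is the smoothness constant below. In an ordinary round, each path continues from its last model. In a mixing round, each path may restart from its own convex combination of $\Theta^0$ and all models returned so far. At most $T/B$ rounds are mixing rounds. The output is a point in the convex hull of all iterates.*

All choices, including the mixing times, may be randomized and adaptive. The paths need never agree, and the server has unlimited memory. The class contains FedAvg, daisy-chaining with averaging [3], cross-aggregation [5] and sequential training [11].

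### 2.3 Random and Cyclic Swapping

Both strategies use one step size $\eta$ and replace all paths by their uniform average after every $B$ rounds. They run in *epochs*, each of which starts from a common model.

**Random swapping.** Each round assigns the paths to a fresh, uniformly random tuple of $K$ distinct clients. An epoch has $B$ rounds. This is the swapping rule of FedMP.

**Cyclic swapping.** Let $m=\lceil P/K\rceil$. An epoch has $n=B\lceil m/B\rceil$ rounds, so $n<B+P/K$. At its start, the clients receive the labels $0,\dots,P-1$ in uniformly random order. In round $t=0,\dots,n-1$, path $k=0,\dots,K-1$ visits the client with label

$$(t+km)\bmod Km. \tag{1}$$

If this number is at least $P$, or if $t\ge m\lfloor n/m\rfloor$, the path idles, which means that it uses step size zero at an unused client. Over any $m$ consecutive rounds, (1) lists every residue exactly once. Hence each client is visited exactly $\lfloor n/m\rfloor$ times per epoch, not counting idle visits.

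## 3 Theoretical Analysis

The first two assumptions are those of [1]. The third allows minibatches, and the analysis of [1] is the case $\sigma=0$.

**Assumption 1.** *Every $\mathcal L_p^{(l)}$ is $L_1$-smooth and every $\mathcal L_p^{(g)}$ is $L_2$-smooth.*

**Assumption 2.** *At every $\Theta$, the variances of $\nabla\mathcal L_p^{(l)}(\Theta)$ and $\nabla\mathcal L_p^{(g)}(\Theta)$ over a uniform client $p$ are at most $\delta_L^2$ and $\delta_G^2$.*

**Assumption 3.** *Each local step uses an unbiased estimate of $\nabla\mathcal L_p$ with variance at most $\sigma^2$, computed from a fresh independent sample.*

Write

$$L=L_1+\gamma L_2,\quad \zeta=\delta_L+\gamma\delta_G,\quad h=\eta E,\quad \bar\sigma^2=\frac{\sigma^2}{E},\quad \rho=\frac{P-K}{P-1}.$$

Then $\mathcal L_p$ is $L$-smooth, and $\frac1P\sum_p\|\nabla\mathcal L_p-\nabla\mathcal L\|^2\le\zeta^2$ by Minkowski's inequality. For a run of $T$ rounds made of whole epochs, let $\hat\Theta$ be the starting model of a uniformly chosen epoch.

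**Theorem 1.** *Under Assumptions 1–3, random swapping with $LhB\le1/8$ satisfies*

$$\mathbb E\|\nabla\mathcal L(\hat\Theta)\|^2\le\frac{4\Delta}{hT}+\frac{6Lh(\rho\zeta^2+\bar\sigma^2)}{K}+8L^2h^2B(\zeta^2+\bar\sigma^2). \tag{2}$$

**Theorem 2.** *Under Assumptions 1–3, cyclic swapping with $Lhn\le1/8$ satisfies*

$$\mathbb E\|\nabla\mathcal L(\hat\Theta)\|^2\le\frac{16\Delta}{hT}+32L^2h^2\zeta^2\Big(\min\{B,P\}+\frac{P}{K^2}\Big)+\frac{7Lh\bar\sigma^2}{K}+8L^2h^2B\bar\sigma^2. \tag{3}$$

Let $T^*$ be the least $T$ for which some strategy with period $B$ has expected squared gradient norm at most $\varepsilon^2$ at its output, on every instance in every dimension. Put

$$N=\frac{L\Delta}{\varepsilon^2},\qquad \kappa=\frac\zeta\varepsilon,\qquad \omega=\frac{\bar\sigma}{\varepsilon},\qquad s=\min\{\kappa,\sqrt P\}.$$

**Theorem 3 (main result).** *There is a universal constant $C_0$ with the following property. Let $E\ge2$, $B\ge1$ and $1\le K\le P$ be integers, and suppose that $N\ge C_0$ and $\max\{\kappa,\omega\}\ge C_0$. Under Assumptions 1–3,*

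$$T^*=\Theta(N\Lambda),\qquad \Lambda=\kappa\min\{s,\sqrt B\}+\frac{\kappa s}{K}+\omega\min\{\omega,\sqrt B\}+\frac{\omega^2}{K}, \tag{4}$$

*with universal implied constants. The lower bound holds even if the server knows all the losses.*

*If $\kappa\ge C_0$ and swapping is forbidden, so that a path can change client only in a mixing round, then $\Omega(N\kappa B)$ rounds are necessary.*

*Proof.* Theorems 1 and 2 are proved in Appendix C, and Theorem 3 in Appendix D. □

## 4 Comparison of Results

Table 1 lists the round complexities in the setting of [1].

Table 1: Rounds in units of $N$, up to constants, for $\sigma=0$ and $N,\kappa\ge C_0$.

| Result | Rounds |
|---|---|
| Theorem 1 of [1], corrected | $\kappa B+\rho\kappa^2B/K$ |
| Random swapping (Theorem 1) | $B+\kappa\sqrt B+\rho\kappa^2/K$ |
| Cyclic swapping (Theorem 2) | $B+P/K+\kappa\sqrt{\min\{B,P\}}+\kappa\sqrt P/K$ |
| **Optimal (Theorem 3)** | $\kappa\min\{s,\sqrt B\}+\kappa s/K$ |

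The last row has three regimes.

- For $B\le(s/K)^2$, swapping replaces all but a $1/B$ fraction of the aggregations at only a constant cost in rounds.
- For $(s/K)^2\le B\le s^2$, the complexity is $\Theta(N\kappa\sqrt B)$. This beats every strategy without swaps by a factor $\Omega(\sqrt B)$.
- For $B\ge s^2$, a single path that is never aggregated is optimal.

Theorem 3 also gives a trade-off between rounds and aggregations. Apply its lower bound with $B=\lfloor T/R\rfloor$ to a successful strategy that has at most $R$ mixing rounds, where $1\le R\le T$. Then either $T=\Omega(N\kappa s)$, which is the cost of a single path, or

$$T\cdot R=\Omega\big((L\Delta\zeta/\varepsilon^3)^2\big).$$

This product is attained throughout the middle regime.

## 5 Conclusion

We replaced the convergence theorem of FedMP by matching upper and lower bounds. Swapping reduces the cost of the aggregation period from $B$ to at most $\sqrt B$, and cyclic paths remove the $\varepsilon^{-4}$ cost of client sampling. In the worst case, adaptive step sizes, adaptive routing and soft convex aggregation give only a constant further gain. The optimal rate in a fixed low dimension is not determined here.

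# A Related Work

Redistributing models between aggregations was proposed by Xue et al. [4] and Kamp et al. [3]. The latter obtain an inverse square root nonconvex rate under bounded gradient second moments.

Nonconvex upper bounds for FedAvg appear in [6–9]. Theorem 1 has the form of these bounds, with heterogeneity acting as fresh noise in each round. The boundary cases $K=1$ and $B=1$ of Theorem 2 correspond to sequential training [11] and reshuffled participation [12]. The epoch argument and the permutation variance identity in Appendix C follow Mishchenko et al. [10]. Shifting one permutation across machines is the synchronized shuffling of Yun et al. [13], who apply it to data indices under the Polyak–Łojasiewicz condition.

The lower bounds in [13–17] concern convex or Polyak–Łojasiewicz objectives and prescribed step sizes. We take from [14, 15] the idea that a non-quadratic loss turns fluctuations into bias. The noise term $N\omega^2/K$ corresponds to the oracle lower bound of [18]. Tovmasyan et al. [19] prove a nonconvex lower bound for a constant-step variant of SCAFFOLD. Fradin et al. [20] report that no nonconvex lower bound for Local SGD was available, and the survey [21] lists nonconvex lower bounds for reshuffling and federated reshuffling as open. We know of no earlier nonconvex lower bound for swapping with periodic aggregation.

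# B Discussions

## B.1 Discussion of the FedMP Theorem

The error floor printed in [1] is proportional to $P-K$. For $K=P$ and $B=1$, it would give $O(N)$ rounds, which contradicts Theorem 3 for large $\kappa$.

Two steps of that proof need repair. Equation (39) of [1] applies the factor $\rho$ to a mean of squared deviations, although it is valid only for the squared mean. Equation (44) of [1] does not divide the floor by the descent coefficient. After both repairs, the argument gives

$$O\Big(\frac{\Delta}{hT}+\frac{LhB\rho\zeta^2}{K}+L^2h^2B^2\zeta^2\Big)$$

when $LhB$ is below a small constant. Tuning $h$ yields the first row of Table 1.

The remaining sampling term in (2) is a real cost of random swapping. Let $v_p=e_p-\mathbf 1/P\in\mathbb R^P$, $\mathcal L_p(x)=\frac L2\|x\|^2-\zeta\langle v_p,x\rangle$ and $\beta=(1-\eta L)^E$. The mean of the paths follows $\bar x\leftarrow\beta\bar x+(1-\beta)\zeta\bar v/L$, where $\bar v$ averages $v_p$ over the selected clients. Hence $\mathbb E\|\nabla\mathcal L(\bar x)\|^2$ tends to $\frac{1-\beta}{1+\beta}\cdot\frac{P-K}{PK}\zeta^2$, which has order $Lh\rho\zeta^2/K$.

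## B.2 Discussion of the Scope

Optimality is claimed within Definition 1. Control variates and server extrapolation [7, 19] lie outside it and can be faster. The condition $E\ge2$ is necessary, since $E=B=1$ and $K=P$ gives gradient descent. Like the theorem of [1], our theorems treat $\Theta$ as a single vector. They do not model the warm-up phase or the separate per-round refresh of the global branch in the FedMP implementation.

# C Proof of Theorems 1 and 2

Condition on the starting model $\Theta$ of an epoch, and put $g=\nabla\mathcal L(\Theta)$. Number the non-idle local steps of the epoch in time order. Step $j$ is taken by client $p_j$ at the point $X_j$, with gradient estimate $G_j$. Define

$$\xi_j=\big[\nabla\mathcal L_{p_j}(\Theta)-g\big]+\big[G_j-\nabla\mathcal L_{p_j}(X_j)\big].$$

We call the two brackets the client part and the noise part. Given the routing, the noise parts are martingale differences. They are therefore uncorrelated with each other and with all client parts.

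For both strategies there are deterministic coefficients $a_{ij},b_j\ge0$ such that

$$X_i=\Theta-\sum_{j<i}a_{ij}G_j,\qquad \Theta^+=\Theta-\sum_jb_jG_j,$$

where $\Theta^+$ starts the next epoch. We have $b_j=\eta/K$. The coefficient $a_{ij}$ is $\eta/K$ for steps before the latest averaging, $\eta$ for later steps on the same path, and zero otherwise. Let $H=\sum_jb_j$.

**Lemma 1.** *Suppose that $H$ and all sums $\sum_ja_{ij}$ are at most $1/(8L)$. Suppose also that*

$$\mathbb E\sum_jb_j\xi_j=0,\qquad \mathbb E\Big\|\sum_jb_j\xi_j\Big\|^2\le H\nu,\qquad \max_i\mathbb E\Big\|\sum_ja_{ij}\xi_j\Big\|^2\le Z^2$$

*for every starting model. Then after $R$ epochs,*

$$\mathbb E\|\nabla\mathcal L(\hat\Theta)\|^2\le\frac{4\Delta}{HR}+6L\nu+8L^2Z^2 .$$

*Proof.* Write $G_j=g+\xi_j+r_j$, where $\|r_j\|\le L\|X_j-\Theta\|$. Let $D=\max_i(\mathbb E\|X_i-\Theta\|^2)^{1/2}$, which is finite. Minkowski's inequality gives $D\le\|g\|/(8L)+Z+D/8$. Thus $\bar r=H^{-1}\sum_jb_jr_j$ satisfies

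$$\mathbb E\|\bar r\|^2\le L^2D^2\le\frac{2\|g\|^2+128L^2Z^2}{49}.$$

By smoothness, Young's inequality and $LH\le1/8$,

$$\begin{aligned}
\mathbb E\mathcal L(\Theta^+)-\mathcal L(\Theta)&\le-H\|g\|^2-H\langle g,\mathbb E\bar r\rangle+\tfrac{3L}{2}\big(H^2\|g\|^2+H\nu+H^2\mathbb E\|\bar r\|^2\big)\\
&\le-\tfrac5{16}H\|g\|^2+\tfrac{11}{16}H\,\mathbb E\|\bar r\|^2+\tfrac32LH\nu\\
&\le-\tfrac14H\|g\|^2+2HL^2Z^2+\tfrac32LH\nu .
\end{aligned}$$

Sum over the epochs and divide by $HR/4$. □

**Lemma 2.** *Let $d_1,\dots,d_P$ have sum zero and mean squared norm at most $\zeta^2$, and let $\pi$ be a uniform permutation. For all real $c_1,\dots,c_P$ and $c$,*

$$\mathbb E\Big\|\sum_jc_jd_{\pi(j)}\Big\|^2\le\frac{P\zeta^2}{P-1}\sum_j(c_j-c)^2 .$$

*Proof.* Let $v$ be the mean squared norm. For $i\ne j$, we have $\mathbb E\langle d_{\pi(i)},d_{\pi(j)}\rangle=-v/(P-1)$. Expanding the square gives $\frac{Pv}{P-1}\sum_j(c_j-\bar c)^2$, where $\bar c$ is the mean of the $c_j$. Replacing $\bar c$ by $c$ cannot decrease this sum. □

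*Proof of Theorem 1.* Here $H=hB$, and all sums $\sum_ja_{ij}$ are at most $hB$. The client parts in different rounds are independent and centered. By Lemma 2, their average within a round has variance at most $\rho\zeta^2/K$. The noise contributes at most $\sigma^2\sum_jb_j^2=Hh\bar\sigma^2/K$. So we may take $\nu=h(\rho\zeta^2+\bar\sigma^2)/K$.

One path sees at most $B$ independent uniform clients, each with weight at most $h$. It also sees at most $EB$ noise terms, each with weight $\eta$. So we may take $Z^2=h^2B(\zeta^2+\bar\sigma^2)$, and Lemma 1 gives (2). □

*Proof of Theorem 2.* Here $H=h\lfloor n/m\rfloor P/K\in[hn/4,hn]$, and all sums $\sum_ja_{ij}$ are at most $hn$. All clients are visited equally often, so the client part of $\sum_jb_j\xi_j$ vanishes. We may therefore take $\nu=h\bar\sigma^2/K$.

Fix a step $i$ and add up its coefficients $a_{ij}$ by client label. The resulting vector in $\mathbb R^P$ is the sum of two vectors.

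- Before the latest averaging, each visit has weight $h/K$. The visit counts of the labels differ by at most one. After subtracting a constant vector, the squared norm is at most $h^2P/K^2$.
- After that averaging, the path runs through at most $B$ cyclically consecutive residues. Each visit has weight $h$, except that the last may be partial. Complete cycles contribute a constant vector. The remainder has at most $\min\{B,P\}$ nonzero entries, all in $[0,h]$.

Apply Lemma 2 with $P/(P-1)\le2$, and add the noise bound $\sigma^2\sum_ja_{ij}^2\le h^2B\bar\sigma^2+H\nu$. This allows

$$Z^2=4h^2\zeta^2\big(\min\{B,P\}+P/K^2\big)+h^2B\bar\sigma^2+H\nu .$$

Since $8L^2H\nu\le L\nu$ and $HR\ge hT/4$, Lemma 1 gives (3). □

# D Proof of Theorem 3

We take $C_0=10^5$ and do not optimize constants.

## D.1 Upper Bound

Let $C$ be a large universal constant. If $\kappa\le\sqrt P$, use random swapping with

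$$\frac1{Lh}=C\Big(B+(\kappa+\omega)\sqrt B+\frac{\kappa^2+\omega^2}{K}\Big).$$

If $\kappa>\sqrt P$, use cyclic swapping with

$$\frac1{Lh}=C\Big(B+\kappa\sqrt{\min\{B,P\}}+\omega\sqrt B+\frac{\kappa\sqrt P+\omega^2}{K}\Big).$$

The step size condition of Theorem 2 holds because $P\le\kappa\sqrt P$. In both cases, $O(N/(Lh))$ rounds give error at most $\varepsilon^2$, including the rounding to whole epochs. Since $x\sqrt B\le B+x\min\{x,\sqrt B\}$ for $x\ge0$, this is $O(N(B+\Lambda))$.

If $\max\{s,\omega\}\ge\sqrt B$, then $B\le\Lambda$ and we are done. Otherwise $\Lambda\ge\kappa s+\omega^2\ge1$. In that case, run the same construction with $K=B=1$ on one path and leave the others idle. Averaging a single path does nothing, so no mixing round is used. The cost is $O(N(1+\kappa s+\omega^2))=O(N\Lambda)$.

## D.2 The Hard Instances

The loss is a long, narrow valley with periodic barriers on its sides. A model crosses a barrier only by staying near the valley floor, while the clients push it away from the floor.

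Let $J=\lfloor N/51200\rfloor\ge1$, $Y=2\pi J+1$ and $q(x)=\|x\|^2/(1+\|x\|^2)$. For $(x,y)\in\mathbb R^d\times\mathbb R$, define

$$F(x,y)=-y+\tfrac12(y-Y)_+^2+20\|x\|^2+40(1+\sin y)\,q(x).$$

**Lemma 3.** *The function $F$ is $400$-smooth, and $F(0)-\inf F\le8J$. We have $\nabla_xF=\lambda x$ for a scalar $\lambda=\lambda(x,y)\in[40,200]$. Moreover, $\|\nabla F\|\ge1/2$ whenever $y\le Y$.*

*Proof.* We have $\nabla q=2x/(1+\|x\|^2)^2$, which gives the claim on $\lambda$. Also $\|\nabla q\|\le1$ and $\|\nabla^2q\|\le2$. The gradient of $F$ is continuous. Away from $y=Y$, the $xx$, $yy$ and $xy$ blocks of the Hessian have norms at most $200$, $41$ and $40$. This proves smoothness. Next, $F(0)=0$ and $F\ge-Y-\frac12\ge-8J$.

Let $y\le Y$. If $\|x\|\le1/10$, then $\partial_yF\le-1+40/100$. Otherwise $\|\nabla_xF\|\ge4$. □

Set $\mu=L/400$, $\Theta^0=0$ and

$$\mathcal L(\Theta)=\frac{16\varepsilon^2}{\mu}F\Big(\frac{\mu\Theta}{4\varepsilon}\Big).$$

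This loss is $L$-smooth and has initial gap at most $\Delta$. We work in the coordinates $(x,y)=\mu\Theta/(4\varepsilon)$. Every point with $y\le Y$ has $\|\nabla\mathcal L\|\ge2\varepsilon$.

**Heterogeneous instance** (for $\kappa\ge C_0$). Take $d=P$, exact gradients and $v_p=e_p-\mathbf 1/P$. Let

$$\mathcal L_p^{(l)}=\frac{L_1}{L}\mathcal L-\delta_L\langle(v_p,0),\Theta\rangle,\qquad \mathcal L_p^{(g)}=\frac{L_2}{L}\mathcal L-\delta_G\langle(v_p,0),\Theta\rangle .$$

Assumptions 1 and 2 hold because $\sum_pv_p=0$ and $\|v_p\|\le1$. Put $\alpha=\kappa/4$ and $M_0=\lfloor\min\{P/2,(\alpha/9600)^2\}\rfloor$.

**Noisy instance** (for $\omega\ge C_0$). Take $d=(KET)^2$ and drop the linear terms above. Each gradient is perturbed by $\pm\sigma(e_I,0)$, with an independent uniform sign and an independent uniform index $I\in[d]$. With probability at least $1/2$, all $KET$ indices are distinct, and we argue on this event. Reflections of the $x$-coordinates preserve $F$ and convex combinations. We may thus assume that every perturbation is $-\sigma(e_I,0)$. Put $\alpha=\omega/4$ and $M_0=\lfloor(\alpha/9600)^2\rfloor$.

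In both instances $M_0\ge1$. A local step with $\tau=\mu\eta\le1/400$ satisfies

$$x'=(1-\tau\lambda)x+\tau w,\qquad y'\le y+\tau\big(1-40q(x)\cos y\big), \tag{5}$$

where $w=\alpha v_p$ in the first instance and $w=\alpha\sqrt E\,e_I$ in the second.

Fix an integer $1\le M\le M_0$, and let

$$V=\frac{\alpha}{2\sqrt M}\ge4800,\qquad \delta=\frac{24}{V}\le\frac1{200}.$$

Write $x_-$ for the coordinatewise negative part of $x$.

**Lemma 4.** *Every step has $\|w_-\|\le2V$, and every iterate has $\|x_-\|\le V/20$. For any family of at most $M$ visits, there is a vector $\theta\ge0$ with $\|\theta\|\le1$ such that $\langle\theta,w\rangle\ge V$ at all steps of these visits. In the heterogeneous instance, it suffices that the family involves at most $M$ distinct clients.*

*Proof.* In the heterogeneous instance, $\|w_-\|\le\alpha/\sqrt P\le2V$. Let $S$ be the set of visited clients and take $\theta=\mathbf 1_S/\sqrt M$. Then $\langle\theta,w\rangle=\alpha(1-|S|/P)/\sqrt M\ge V$.

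In the noisy instance, $w_-=0$. Take $\theta$ to be the indicator of the at most $EM$ indices used, divided by $\sqrt{EM}$. Then $\langle\theta,w\rangle=2V$.

Finally, (5) gives

$$\|x'_-\|\le(1-40\tau)\|x_-\|+2\tau V. \tag{6}$$

So the convex set $\{\|x_-\|\le V/20\}$ is preserved by local steps and by mixing. □

## D.3 A Convex Barrier

For a family of visits with vector $\theta$ from Lemma 4, put $u=\langle\theta,x\rangle$ and

$$\Phi=y+\frac2V\|x_-\|,\qquad \Psi=y+\Gamma,\qquad \Gamma=\frac2V\max\{\|x_-\|,\,12-u\}.$$

Both $\Phi$ and $\Psi$ are convex, and $\Phi$ does not depend on the family. Since $-u\le\|x_-\|$,

$$y\le\Phi\le\Psi\le\Phi+\delta. \tag{7}$$

By Lemma 4, every iterate has $\Gamma\le1/10+\delta\le1/8$.

**Lemma 5.** *Let $c\in2\pi\mathbb Z$ and $|\ell-c|\le1/2$. If a visit in the family starts with $\Psi\le\ell$, then it ends with $\Psi\le\ell$. All its iterates have $y\le c+1$.*

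*Proof.* By (5) and $12\lambda\le V/2$,

$$12-u'\le(1-\tau\lambda)(12-u)+12\tau\lambda-\tau V\le(12-u)_+-\tau V/2. \tag{8}$$

Together with (6), this gives $\Gamma'\le\Gamma+4\tau$ at every step. A step that starts with $y\le c+1$ has one of three types.

- *Low:* $y<c-1$. Then $y'\le y+41\tau$, so $\Psi'\le c-1+\frac18+\frac18\le\ell-5\tau$.
- *Outer:* $|y-c|\le1$ and $\|x\|>1$. Then $q\ge1/2$ and $\cos y\ge1/2$. Hence $y'\le y-9\tau$ and $\Psi'\le\Psi-5\tau$.
- *Inner:* $|y-c|\le1$ and $\|x\|\le1$. Then $y'\le y+\tau$ and $\Psi'\le\Psi+5\tau$.

In particular, low and outer steps satisfy

$$\Psi'\le\max\{\Psi,\ell\}-5\tau. \tag{9}$$

*Case $\tau V\le4$.* At an inner step we have $12-u\ge11$, so $\Gamma=\frac2V(12-u)$. By (6), $\|x'_-\|\le9\le12-u-\tau V/2$. With (8), this gives $\Gamma'\le\Gamma-\tau$, and hence $\Psi'\le\Psi$. By induction, $y\le\Psi\le\ell$ throughout the visit.

*Case $\tau V>4$.* After an inner step, (8) gives $12-u'<11$. By (8), this inequality persists for the rest of the visit, so $\|x\|\ge u>1$ from then on. The visit therefore has at most one inner step. By induction and (9), $y\le\Psi\le\ell+5\tau<c+1$ throughout, so the three types cover all steps.

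If there is no inner step, (9) finishes the proof. If the inner step is not the first step, it starts with $\Psi\le\ell-5\tau$ and ends with $\Psi\le\ell$. If it is the first step, a second step follows because $E\ge2$, and (9) restores $\Psi\le\ell$. All later steps preserve this bound. □

## D.4 Counting the Rounds

Call an interval of rounds a *window* if it has one of the following forms:

- (a) It contains at most $M$ visits in total.
- (b) It contains at most $M$ rounds, and only its first round may be a mixing round.

**Lemma 6.** *If the run can be divided into at most $1+J\alpha/(96\sqrt M)$ windows, then its output has $y\le Y$.*

*Proof.* Take $c$ and $\ell$ as in Lemma 5. Suppose that the initial model and all models returned before a window have $\Phi\le\ell-\delta$. We claim that all models returned in the window have $\Phi\le\ell$.

In form (a), choose one $\theta$ for all visits in the window. By (7), the convex set $\{\Psi\le\ell\}$ contains all earlier models. Mixing preserves this set by convexity, and the visits preserve it by Lemma 5.

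In form (b), choose a separate $\theta$ for each path. By convexity, each path starts with $\Phi\le\ell-\delta$, and hence with $\Psi\le\ell$. Apply Lemma 5 along the path. In both forms, (7) proves the claim.

Initially $\Phi=0$. Apply the claim successively with

$$c=2\pi j,\qquad \ell=c-\tfrac12+i\delta,\qquad j=1,\dots,J,\quad i=1,\dots,\lfloor1/\delta\rfloor,$$

in increasing order of $\ell$. Consecutive levels differ by at least $\delta$. Thus all iterates in the first $J\lfloor1/\delta\rfloor$ windows have $y\le2\pi J+1=Y$, and so does their convex hull. Finally,

$$J\lfloor1/\delta\rfloor\ge1+\frac{J}{2\delta}=1+\frac{J\alpha}{96\sqrt M}.\qquad\square$$

*Proof of the lower bound.* We divide the run in two ways.

First take $M=\min\{B,M_0\}$. Cut before every mixing round, and cut each piece into intervals of at most $M$ rounds. This gives at most $T/M+T/B+1\le2T/M+1$ windows of form (b).

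Next suppose that $K\le M_0$, and take $M=M_0$. Intervals of $\lfloor M/K\rfloor$ rounds give at most $2KT/M+1$ windows of form (a).

By Lemma 6, the output has $y\le Y$ whenever

$$T\le\frac{J\alpha}{192}\max\Big\{\sqrt{\min\{B,M_0\}},\ \frac{\sqrt{M_0}}{K}\Big\}. \tag{10}$$

If $K>M_0$, the first entry attains the maximum, so the second division is not needed.

The argument applies to every realization of the server's choices. Under (10), the output therefore has gradient norm at least $2\varepsilon$. This holds surely in the heterogeneous instance, and with probability at least $1/2$ in the noisy one. In either case, the expected squared gradient norm exceeds $\varepsilon^2$.

We have $J\asymp N$. In the heterogeneous instance, $\alpha\asymp\kappa$ and $M_0\asymp s^2$, so (10) gives the first two terms of $\Lambda$. In the noisy instance, $\alpha\asymp\omega$ and $M_0\asymp\omega^2$, so it gives the last two. If both $\kappa$ and $\omega$ are at least $C_0$, use the harder instance. If one of them is below $C_0$, its two terms total at most $2C_0^2$, while the other two total at least $C_0$. Hence $T^*=\Omega(N\Lambda)$ in all cases.

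Finally, suppose that swapping is forbidden, and use the heterogeneous instance with $M=1$. From one mixing round until the next, each path meets a single client. By the last statement of Lemma 4, the argument for form (b) applies to this whole interval, whatever its length. There are at most $T/B+1$ such intervals. Success thus requires $T>J\alpha B/96=\Omega(N\kappa B)$. □
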